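# Zipf's Law in Core-Periphery Communities with Free Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online communities are observed to gather around a few large content aggregators. The game-theoretic model of Su and Marbach takes one such core agent as given. We let identical core agents enter that model freely, with attention bought at a linear price and each item rewarded once. Suppose that $K$ agents are evenly spaced on a topic line, that the central agent gains from every topic, and that the two extreme agents lose from reading each other. We prove that, for large $K$, every Nash equilibrium that resists coalitional entry obeys Zipf's law: the $j$-th largest core agent has size $\Theta(K/j)$ for all $j$ up to order $K^{1/3}$. Here size is the geometric mean of in-degree and out-degree. In every welfare-maximizing equilibrium, each of the two degrees obeys the law and there are $\Theta(K^{1/3})$ core agents. If instead everyone gains from every topic, then a large welfare-maximizing community has exactly one core agent.

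## 1 Introduction

Much of the content in an online community reaches its readers through core agents, who collect it from ordinary (periphery) members and pass it on. The experimental studies discussed by Su and Marbach [1] find only a handful of prominent core agents per community. Su and Marbach model such a community with one designated core agent. This leaves open why a core forms, how many agents it contains, and how large each of them becomes.

In this paper, we answer these questions for a free-entry version of their model. The $K$ periphery agents lie on a topic line, all potential core agents are identical, and everyone pays the same price for attention. We call a Nash equilibrium *stable* if no group of entrants and periphery agents can jointly profit from a deviation, and *efficient* if it maximizes welfare.

For large $K$ we find two regimes. If every agent gains from every topic, then an efficient community has a single core agent. If the central agent gains from every topic but the two extreme agents lose from reading each other, then every stable community contains a hierarchy of core agents whose sizes follow Zipf's law. The $j$ largest of them carry all but a share $\Theta(1/j)$ of the traffic, for $j$ up to order $K^{1/3}$. A small dominant core and a power law thus arise from the same incentives. The Zipf exponent is 1 for all parameter values in this regime, and it remains 1 when delay is any negative power of the following rate. All proofs are in the appendices.

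## 2 Related Work

Network formation games have long been used to explain central agents. Stars arise in the models of Jackson and Wolinsky [2], Bala and Goyal [3], and Hojman and Szeidl [4]. Galeotti and Goyal [5] show that a few of many identical agents can end up acquiring information for all the others. Recently, Arieli et al. [6] proved that every equilibrium of a game of walk-based centralities has a core whose members are linked to everyone. These results explain a division into two tiers, but they do not give a size distribution within the core.

A second group of models describes how content is filtered. Hegde et al. [7] study users with different interests who relay what they receive, and May et al. [8] study curation by intermediaries. The closest work to ours is [1]. We take from it the topic line, the reading cost, the delay discount and the objective of a core agent. Our proofs do not use its propositions.

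Power laws in networks are usually derived from random growth [9]. Strategic derivations tend to obtain them from an inhomogeneous or exponentially growing input. Lichter et al. [10] construct payoffs from a prescribed degree sequence. Gulyás et al. [11] obtain power laws in a navigation game whose players are scattered over a hyperbolic disk. Bilò et al. [12] point out the lack of a simple game-theoretic explanation, and observe approximate power laws in simulations of their own game. In spatial economics, Hsu [13] derives a power law for a hierarchy of cities from free entry. His mechanism is the nearest to ours in spirit, and it assumes a regularly varying distribution of scale economies.

In summary, we know of no earlier network formation game with identical intermediaries and evenly spread users in which matching upper and lower rank-size bounds are proved for every stable outcome. Our proofs adapt three classical ideas: dyadic decomposition toward a boundary [14], replacing vertices by copies of a better one [15], and studying a minimizer through comparisons at each separate scale [16].

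## 3 Core-Periphery Community

**Periphery Agents:** The set of periphery agents is $V=\{1,\dots,K\}$. Agent $z$ produces content at unit rate on its own topic. An item on topic $z$ interests agent $y$ with probability
$$p(z|y)=f\!\left(\frac{|y-z|}{K-1}\right),$$
where $f:[0,1]\to[0,1]$ is concave, non-increasing and Lipschitz. We treat the topic $z=y$ like every other topic.

**Core Agents:** There is an unlimited supply of identical potential core agents $h$. A core agent produces nothing. It relays all content of the agents it follows to all of its followers.

**Following Rates:** Agent $y$ follows $z\in V$ at rate $\mu(z|y)\ge0$ and core agent $h$ at rate $\mu(h|y)\ge 0$. Core agent $h$ follows $z$ at rate $\mu_h(z)\ge0$. An *allocation* specifies all these rates, finitely many of which are positive. We write
$$A_h=\{y:\mu(h|y)>0\},\qquad B_h=\{z:\mu_h(z)>0\}$$
for the followers and the sources of $h$. The degrees of $h$ are $a_h=|A_h|$ and $b_h=|B_h|$, and its *size* is $s_h=\sqrt{a_hb_h}$. We call $h$ *active* if $A_h\cup B_h\neq\emptyset$.

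## 4 Utility of Periphery Agents

A link of rate $\mu>0$ has delay $\mu^{-\beta}$, where $\beta>0$. The model of [1] has $\beta=1$, and the order $K^{1/3}$ quoted above refers to this case.

**Copies of Content:** If $\mu(z|y)>0$, then $y$ receives a *direct copy* of the content of $z$, with delay $\mu(z|y)^{-\beta}$. It also receives one copy from each $h$ with $(y,z)\in A_h\times B_h$, with delay $\mu(h|y)^{-\beta}+\mu_h(z)^{-\beta}$. Let $n(z|y)$ be the number of copies. Let $w(z|y)=e^{-\alpha d}$, where $d$ is their smallest delay and $\alpha>0$. If there is no copy, then $w(z|y)=0$.

**Total Utility:** Reading a copy costs $c\in(0,1)$, and a unit of following rate costs $\kappa>0$. The utility of $y$ is
$$U(y)=\sum_{z}\big[p(z|y)w(z|y)-c\,n(z|y)\big]-\kappa\Big[\sum_z\mu(z|y)+\sum_h\mu(h|y)\Big].\tag{1}$$

This departs from [1] in two ways that free entry calls for. First, an item is rewarded once, however many copies arrive. Second, the common price $\kappa$ replaces the rate budgets and the outside platforms, so the capacity of a core agent is no longer prescribed.

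We call a pair $(y,z)$ *wanted* if $p(z|y)\ge c$.

## 5 Agents' Decisions and Interactions

### 5.1 Core Agents' Decision Problem

As in [1], a core agent values the utility that it provides to the periphery. Let $U^{-h}(y)$ be the utility of $y$ when all rates $\mu_h(z)$ are set to zero. Core agent $h$ chooses its rates to maximize
$$\sum_y\big[U(y)-U^{-h}(y)\big]-\kappa\sum_z\mu_h(z).$$

### 5.2 Periphery Agents' Decision Problem

Agent $y$ chooses the rates $\mu(\cdot|y)$ to maximize (1). Its choice does not affect any other periphery agent.

### 5.3 Nash Equilibrium and Entry

An allocation is a *Nash equilibrium* if every agent solves its decision problem given the rates of the others. This alone cannot force a core to form. There is always an equilibrium without active core agents, since a newcomer has no followers and nobody follows an agent without sources. We therefore let entrants recruit an audience.

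**Definition 1.** In an *entry*, finitely many inactive core agents and a set $S\subseteq V$ choose new rates, while all other rates stay fixed. The entry is *profitable* if $\sum_{y\in S}U(y)$ rises by more than the rate costs of the entrants. A Nash equilibrium is *stable* if no entry is profitable.

Thus the participants in an entry may share its costs.

**Definition 2.** An allocation is *efficient* if it maximizes the welfare
$$G=\sum_yU(y)-\kappa\sum_{h,z}\mu_h(z).\tag{2}$$

### 5.4 Existence of Stable Allocations

**Proposition 1.** *An efficient allocation exists, and every efficient allocation is stable.*

## 6 Structural Properties of Core-Periphery Communities

We write $X\lesssim Y$ or $X=O(Y)$ if $X\le CY$ for a constant $C$ that depends only on $f,c,\alpha,\beta,\kappa$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. The threshold implicit in "large $K$" depends on the same data. Put
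$$\theta=\frac1{1+\beta},\qquad J=K^{\beta/(1+2\beta)}.$$
For $\beta=1$ we have $\theta=1/2$ and $J=K^{1/3}$.

### 6.1 Following Rates

We begin by relating rates to degrees.

**Proposition 2.** *In a Nash equilibrium, all $y\in A_h$ and $z\in B_h$ satisfy*
$$c\alpha\beta\, b_h\le\kappa\,\mu(h|y)^{1+\beta}\le\alpha\beta\, b_h,\qquad c\alpha\beta\, a_h\le\kappa\,\mu_h(z)^{1+\beta}\le\alpha\beta\, a_h .$$
*In particular, every active core agent has both followers and sources.*

Proposition 2 shows that larger core agents deliver content faster. This economy of scale is what favors concentration.

### 6.2 Condition for a Single Core Agent

When no content is unwanted, nothing opposes concentration.

**Proposition 3.** *Suppose that $f(1)>c$ and that $K$ is large. Then every efficient allocation has exactly one active core agent $h$, and $A_h=B_h=V$.*

In this regime, the single core agent that is assumed in [1] emerges from the model.

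### 6.3 Sizes of Core Agents

Our main results concern broader communities.

**Assumption 1.** $f(1/2)>c$.

**Assumption 2.** $f(1)<c$.

Assumption 1 says that an agent at the center gains from every topic. It follows from Assumption 1 of [1], by applying Jensen's inequality to the condition stated there for an extreme agent. Assumption 2 says that the two extreme agents lose from reading each other.

**Proposition 4.** *Under Assumptions 1 and 2 there is a constant $\lambda>0$ such that the following holds for large $K$, for every stable allocation, and for every integer $1\le j\le\lambda J$.*

*a) There are at least $j$ core agents with $\min(a_h,b_h)\gtrsim K/j$, and the $j$-th largest size satisfies*
$$s_{(j)}\asymp K/j .$$

*b) The $j$-th largest value of the received attention $\sum_y\mu(h|y)$ is $\asymp (K/j)^{1+\theta}$.*

*c) The $j$ core agents of largest size serve all but a fraction $O(1/j)$ of the wanted pairs. The fraction of all copies that do not come from them is $\asymp 1/j$.*

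By part c), a number of core agents that does not grow with $K$ carries 99% of the traffic. By part a), these agents are the top of a much longer hierarchy.

The exponent has a geometric explanation. A core agent serves a rectangle $A_h\times B_h$, while the wanted pairs form a band with slanted edges. A natural tiling of this band uses about $K/s$ squares of side $s$ at each dyadic scale $s$. The work lies in showing that every stable allocation has these proportions. The sets $A_h$ and $B_h$ need not be intervals, and the rectangles may overlap or leave the band. Moreover, small core agents have too little effect on welfare to be detected by one global comparison.

### 6.4 Degrees and Number of Core Agents

For efficient allocations we can separate the two degrees and determine where the hierarchy ends.

**Proposition 5.** *Under Assumptions 1 and 2, the following holds for large $K$ and every efficient allocation.*

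*a) The number of active core agents is $\asymp J$.*

*b) The $j$-th largest number of followers and the $j$-th largest number of sources satisfy*
$$a_{(j)}\asymp K/j,\qquad b_{(j)}\asymp K/j,\qquad 1\le j\le\lambda J.$$
*The upper bounds hold for every $j$.*

*c) On average, a periphery agent follows $\asymp\log K$ core agents.*

Proposition 5 shows that Zipf's law extends from the largest core agent through a constant fraction of the whole core. The parameter $\beta$ changes the length of the hierarchy, but not the exponent of the law.

## 7 Conclusions

For large communities on a topic line, with free entry and a linear price of attention, we obtained the following results.

a) **Single Core Agent:** If everyone gains from every topic, then efficiency leads to one core agent (Proposition 3).

b) **Hierarchy of Core Agents:** Under Assumptions 1 and 2, the sizes in every stable allocation follow Zipf's law up to rank of order $J$. A bounded number of core agents carries most of the traffic (Proposition 4).

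c) **Degrees:** If the allocation is also efficient, then both degrees follow the law and the core has $\asymp J$ members (Proposition 5).

These bounds hold up to constant factors, so they do not predict the exact number of prominent agents in a given community. We leave open the case $f(1/2)\le c$, the boundary case $f(1)=c$, and topic spaces of higher dimension.

## A PROOF OF PROPOSITION 1

When one agent changes its rates, its objective and $G$ change by the same amount. As in [1], the game therefore has an exact potential. A profitable entry also increases $G$, because entrants have no followers outside $S$. Hence every maximizer of $G$ is stable.

For existence, take any allocation and select one earliest copy for each pair that has a copy. Removing the core agents that deliver no selected copy, together with all links to them, does not decrease $G$. It thus suffices to consider $K^2$ core agents.

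The zero allocation has $G=0$, and $G\ge0$ forces every rate to be at most $K^2/\kappa$. On the resulting compact set, $w$ is continuous and $n$ is lower semicontinuous. So $G$ is upper semicontinuous and attains its maximum. ∎

## B PROOF OF PROPOSITION 2

Fix $y\in A_h$ and write $\mu=\mu(h|y)$. Let $F_h(y)$ be the set of sources whose copy from $h$ reaches $y$ strictly before all other copies. Leaving $h$ would save $y$ at least $cb_h$, and would reduce its reward only on $F_h(y)$. Therefore
$$\sum_{z\in F_h(y)}p(z|y)w(z|y)\ge c\,b_h.\tag{3}$$

By (3), the right derivative of $U(y)$ in $\mu$ is at least $\alpha\beta\mu^{-1-\beta}cb_h-\kappa$, and it must be nonpositive. The left derivative is at most $\alpha\beta\mu^{-1-\beta}b_h-\kappa$, and it must be nonnegative. This gives the first two inequalities. The other two follow from the same argument, applied to the rate $\mu_h(z)$ and summed over the $a_h$ followers of $h$. ∎

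Put $m_h=\min(a_h,b_h)$. Since $\beta\theta=1-\theta$, Proposition 2 implies that in a Nash equilibrium
$$\text{every copy from }h\text{ has delay }\asymp m_h^{\theta-1}.\tag{4}$$
From now on, sums and counts over $h$ range over active core agents.

## C PROOF OF PROPOSITION 3

We first introduce notation for all remaining proofs. Omitting the arguments of $p,w,n$, define the *loss* of a pair, of an agent, and of the allocation by
$$\ell(y,z)=(p-c)^+-pw+cn+\kappa\mu(z|y),$$
$$\Phi(y)=\sum_z\ell(y,z)+\kappa\sum_h\mu(h|y),\qquad \Gamma=\sum_y\Phi(y)+\kappa\sum_{h,z}\mu_h(z).$$
The quantities $\Phi(y)+U(y)$ and $\Gamma+G$ do not depend on the allocation. So agent $y$ minimizes $\Phi(y)$, and efficient allocations minimize $\Gamma$.

If $n=0$, then $\ell=(p-c)^+$. If $n\ge1$, then
$$\begin{aligned}\ell&=(c-p)^++p(1-w)+c(n-1)+\kappa\mu(z|y)\\&\ge c(1-w)+c(n-1)+\kappa\mu(z|y).\end{aligned}\tag{5}$$
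If an earliest copy is direct, then
$$c(1-w)+\kappa\mu(z|y)\ge\inf_{\mu>0}\big[c(1-e^{-\alpha\mu^{-\beta}})+\kappa\mu\big]>0.\tag{6}$$

The *transpose* of an allocation exchanges $\mu(h|y)$ with $\mu_h(y)$, and $\mu(z|y)$ with $\mu(y|z)$. It exchanges $A_h$ with $B_h$. It preserves $G$, because $p$ is symmetric. Hence the transpose of an efficient allocation is efficient.

**Proof of Proposition 3.** Let $v=f(1)-c>0$. Every pair satisfies
$$\ell=p(1-w)+c(n-1)+\kappa\mu(z|y)\ge v(1-w).$$
Fix an efficient allocation. Agent $y$ could adopt the rates of any agent $x$, so $\Phi(y)\le(1+1/v)\Phi(x)$. A single core agent linked to everyone in both directions at rate $K^\theta$ achieves total loss $O(K^{1+\theta})$. It follows that $\Phi(y)\lesssim K^\theta$ for every $y$.

Each $y$ therefore has a source $z$ with $\ell(y,z)\lesssim K^{\theta-1}$. For large $K$ this pair has a copy with delay $O(K^{\theta-1})$, and by (6) its earliest copy comes from a core agent. Thus $\max_h\mu(h|y)\gtrsim K^\theta$ for all $y$. By transposition, $\max_h\mu_h(z)\gtrsim K^\theta$ for all $z$.

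Now delete all direct links, and replace the core by one agent whose links have these maximal rates. Every pair then has loss $O(K^{\theta-1})$. If an earliest copy of the pair came from a core agent, its loss does not increase. Otherwise its loss was bounded below by a positive constant, and it strictly decreases. The cost of links to and from the core does not increase. It strictly decreases if two sets $A_h$ intersect or two sets $B_h$ intersect.

By efficiency, the rectangles $A_h\times B_h$ cover $V\times V$, the sets $A_h$ are disjoint, and the sets $B_h$ are disjoint. If $h\ne h'$ were both active, then $A_h\times B_{h'}$ would be nonempty and uncovered. So there is one active core agent, and its rectangle is $V\times V$. ∎

## D PROOF OF PROPOSITION 4

The main step shows that a group of agents can imitate a slightly more extreme agent while replacing its small core agents by a faster entrant. Summing the resulting inequalities bounds the traffic of small core agents at every scale. We then show that a large core agent cannot serve many pairs near the edge of the band, which gives the lower bounds.

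Throughout, Assumptions 1 and 2 hold, $K$ is large, and the allocation is stable. Stability says that for every entry, with new losses $\Phi'$,
$$\sum_{y\in S}\Phi(y)\le\sum_{y\in S}\Phi'(y)+\text{rate costs of the entrants}.\tag{7}$$

Let $R\in(1/2,1)$ satisfy $f(R)=c$, and put
$$r=R(K-1),\qquad k=\lfloor r\rfloor,\qquad t(y,z)=\big||y-z|-r\big|,\qquad K_0=K/J.$$
Note that $K_0^{2-\theta}=K$. By concavity, with $\sigma=(f(0)-c)/R>0$,
$$|p(z|y)-c|\ge\sigma\,t(y,z)/K.\tag{8}$$
A pair is wanted exactly when $|y-z|\le r$.

Let $V_-=\{y\in V:y\le(K+1)/2\}$. Since $R>1/2$, the wanted sources of $y\in V_-$ form the set
$$N(y)=\{z\in V:z\le y+k\},$$
which grows with $y$. By reflection, each statement about $V_-$ also applies to the right half of $V$.

### D.1 Entry Constructions

An entrant can serve a product $A\times B$ by following $B$ at rate $|A|^\theta$ and being followed by $A$ at rate $|B|^\theta$. Its *overhead* is the cost of all these rates plus $\alpha$ times the sum of the delays. This equals
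$$(\alpha+\kappa)\big(|A||B|^\theta+|B||A|^\theta\big).$$
If the pairs are wanted and receive no other copy, then their losses and the rate costs add up to at most the overhead.

**Lemma 1.** *Let $x\in V_-$, $D\ge1$, $S\subseteq V_-\cap[x,x+D]$ and $Z\subseteq V$. The pairs $(y,z)\in S\times Z$ with $z\in N(y)\setminus N(x)$ can be partitioned into products with total overhead $O(D^{1+\theta})$.*

*Proof.* Put $i=y-x$ and $j=z-x-k-1$. The condition on $z$ reads $0\le j<i$, and we have $i\le D$. Group the pairs by the highest binary position $q$ in which $i$ and $j$ differ, and by their common digits above $q$. Each group is a product with sides at most $2^q\le D$. For each $q$ there are at most $D/2^q$ groups. The total overhead is $\lesssim\sum_{2^q\le D}D\,2^{q\theta}\lesssim D^{1+\theta}$. ∎

Let $S\subseteq V_-$ be an interval with first element $x$. Its members can drop all their links and be served by the product $S\times N(x)$, together with the products of Lemma 1 for $Z=V$. By (7),
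$$\sum_{y\in S}\Phi(y)\lesssim K|S|^\theta.\tag{9}$$
Applying this construction to both halves of $V$ also gives an allocation with $\Gamma\lesssim K^{1+\theta}$.

### D.2 Imitation of a More Extreme Agent

Call a copy *$L$-small* if it is direct or comes from a core agent with $m_h\le L$. Its *charge* is $1$ in the first case and $m_h^{\theta-1}$ in the second. If $x$ receives some copy of $z$, let $Q_L(x,z)$ be the total charge of the $L$-small copies. Otherwise let $Q_L(x,z)=(p(z|x)-c)^+$. Define
$$E_L(x)=\sum_zQ_L(x,z),$$
which is non-decreasing in $L$.

There is a constant $\gamma\in(0,c/2]$ such that, for all $L$,
$$\ell(x,z)\ge2\gamma\,Q_L(x,z),\qquad\text{and hence}\qquad\Phi(x)\ge2\gamma E_L(x).\tag{10}$$
This is clear if there is no copy. Otherwise we use (5). By (4) or (6), the term $c(1-w)+\kappa\mu(z|x)$ is at least a constant times the charge of an earliest copy. Every further copy has charge at most $1$ and contributes $c$.

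**Lemma 2.** *There is a constant $\varepsilon\in(0,1]$ with the following property. If $x\in V_-$ and $S\subseteq V_-\cap[x,x+2\delta]$ has $\delta\ge1$ elements, then*
$$\frac1\delta\sum_{y\in S}\Phi(y)\le\Phi(x)+O(\delta^\theta).$$
*If $\delta\ge K_0$, then $\gamma E_{\varepsilon\delta}(x)$ can be subtracted from the right-hand side.*

*Proof.* Put $L=\varepsilon\delta$ and $\eta=(2\alpha+\kappa)\delta^{\theta-1}$. Choose the constant $\varepsilon$ so small that $\eta\le\gamma L^{\theta-1}$. By (4), there is a constant $L_0\ge1$ such that copies from core agents with $m_h>L_0$ have delay at most $c/(2\alpha)$.

Suppose first that $L<L_0$. Then $\delta$ is bounded, and in particular $\delta<K_0$. Each $y\in S$ could adopt the rates of $x$, and $\ell$ is 1-Lipschitz in $p$. So $\Phi(y)\le\Phi(x)+O(\delta)$, which proves the claim.

Now let $L\ge L_0$. Call $h$ *retained* if $x\in A_h$ and $m_h>L$. Let $Z$ be the set of agents that are not a source of any retained core agent. Let $M_0\subseteq Z\cap N(x)$ consist of those $z\in N(x)$ of which $x$ has no copy and for which $p(z|x)-c<2\eta$. By (8), $|M_0|\lesssim K\eta+1\lesssim K\eta$. Put
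$$M=\begin{cases}Z\cap N(x)&\text{if }\delta\ge K_0,\\ (Z\cap N(x))\setminus M_0&\text{if }\delta<K_0.\end{cases}$$

Consider the following entry.

- Each $y\in S$ drops its links and adopts the rates of $x$ to the retained core agents.
- One entrant follows $M$ and is followed by $S$, all at rate $\delta^\theta$.
- Further entrants serve the products of Lemma 1, with the set $Z$ and $D=2\delta$.

The links to retained core agents cost no more than the links of $x$ to core agents. The link to the first entrant and the overhead from Lemma 1 cost $O(\delta^\theta)$ per member of $S$.

It remains to account for the pairs. Let $\ell'(y,z)$ be the new loss, with two adjustments. For $z\in M$ we add the share $\kappa\delta^{\theta-1}$ of $y$ in the cost of the first entrant's link to $z$. For pairs served through Lemma 1 we set $\ell'=0$, since their loss is included in the overhead. As $M\subseteq N(y)$, we have $\ell'(y,z)\le\eta$ for $z\in M$. Write $\ell=\ell(x,z)$ and $Q=Q_L(x,z)$. There are four cases.

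*Case 1: $z\notin Z$.* Suppose that $x$ drops its $q$ small copies of $z$. A retained copy remains, so afterwards $1-w\le c/2$. If $q\ge1$, then by (5) the loss falls by at least $cq-c/2\ge\gamma Q$. If $q=0$, then $Q=0$.

Next replace $x$ by $y$. The term $(c-p)^+$ in (5) does not increase. Indeed, it is positive for $y$ only if $z>y+r$, and then $p(z|x)\le p(z|y)$. By (4), the term $p(1-w)$ increases by $O((\delta/K)L^{\theta-1})$. Hence $\ell'\le\ell-\gamma Q+O(\delta^\theta/K)$.

*Case 2: $z\in Z\setminus N(x)$.* The pair $(y,z)$ is either served through Lemma 1, or is unwanted and has no copy. So $\ell'=0\le\ell-\gamma Q$ by (10).

*Case 3: $z\in(Z\cap N(x))\setminus M_0$.* If $x$ has no copy of $z$, then $\ell\ge2\eta$ by the definition of $M_0$. Otherwise it has a small copy, and (10) gives $\ell\ge2\gamma L^{\theta-1}\ge2\eta$. In both cases $\ell'\le\eta\le\ell/2\le\ell-\gamma Q$.

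*Case 4: $z\in M_0$.* If $\delta\ge K_0$, then $\ell'\le\eta\le\ell-\gamma Q+\eta$. These errors sum to $|M_0|\eta\lesssim K\delta^{2\theta-2}\le\delta^\theta$. If $\delta<K_0$, then $\ell'=p(z|y)-c\le\ell+O(\delta/K)$. These errors sum to $O(\eta\delta)=O(\delta^\theta)$.

Summing over $z$, averaging over $y\in S$ and applying (7) proves the lemma. ∎

We next pass from averages to individual agents.

**Lemma 3.** *For $x\le y$ in $V_-$ we have*
$$\Phi(y)\le\Phi(x)+O\big((y-x)^\theta\big).$$
*If $L\ge K_0$ and $y-x\ge2L/\varepsilon$, then $\gamma E_L(x)$ can be subtracted from the right-hand side.*

*Proof.* Let $D=y-x\ge1$. Apply Lemma 2 to $S=\{x+\lceil D/2\rceil,\dots,y\}$, which has $\delta\in[D/2,D]$ elements. Some $x_1\in S$ then satisfies $\Phi(x_1)\le\Phi(x)+O(D^\theta)$, and $y-x_1\le D/2$. Repeat from $x_1$ until $y$ is reached. The errors are bounded by a geometric series. Under the additional hypothesis, the first step has $\delta\ge\varepsilon\delta\ge L\ge K_0$, so it gains $\gamma E_L(x)$. ∎

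**Lemma 4.** *For every $L\ge K_0$,*
$$\sum_{h:\,m_h\le L}a_hb_h\,m_h^{\theta-1}\lesssim KL^\theta\qquad\text{and}\qquad\sum_{h:\,m_h\le L}a_hb_h\lesssim KL.\tag{11}$$
*Moreover, there are $O(KK_0)$ direct links, and $O(KK_0)$ wanted pairs without a copy.*

*Proof.* Let $D=\lceil2L/\varepsilon\rceil$ and $x\in V_-$. If $x+D\in V_-$, then Lemma 3 gives
$$\gamma E_L(x)\le\Phi(x)-\Phi(x+D)+O(D^\theta).$$
Otherwise (10) gives $\gamma E_L(x)\le\Phi(x)$. The sum over $x$ telescopes, and (9) yields
$$\gamma\sum_{x\in V_-}E_L(x)\le\sum_{x\in V_-,\;x\le D}\Phi(x)+O(KD^\theta)\lesssim KL^\theta.$$
By reflection, $\sum_{x\in V}E_L(x)\lesssim KL^\theta$. This contains the first bound in (11). The second follows because $m_h^{\theta-1}\ge L^{\theta-1}$.

Now take $L=K_0$. The number of direct links is $O(KK_0^\theta)$, and so is the sum of $p-c$ over wanted pairs without a copy. There are $O(KK_0)$ pairs with $t(y,z)\le K_0$. By (8), every other wanted pair has $p-c\gtrsim K_0/K$. So at most $O(K^2K_0^{\theta-1})=O(KK_0)$ of these lack a copy. ∎

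### D.3 Pairs near the Edge of the Band

For an integer $1\le\rho\le r$, let
$$T_\rho=\{(y,z)\in V\times V:\ r-\rho<z-y\le r\}.$$
These pairs are wanted, and $|T_\rho|\ge(1-R)K\rho$. Each row and each column of $T_\rho$ contains at most $\rho$ pairs. Put $\omega=1/(3-\theta)$.

**Lemma 5.** *Every active core agent satisfies*
$$|T_\rho\cap(A_h\times B_h)|\lesssim\rho^2+\rho\,(Kb_h)^\omega.$$

*Proof.* Let $\tau$ be the least positive integer with $\sigma\tau^{3-\theta}>(\alpha+\kappa)Kb_h$, so that $\tau\lesssim(Kb_h)^\omega$. If $m_h<\tau$, then the intersection has at most $\tau\rho$ pairs. Otherwise let $A'$ consist of the $\tau$ smallest elements of $A_h$, and $B'$ of the $\tau$ largest elements of $B_h$. Put $y^*=\max A'$ and $z^*=\min B'$.

We claim that $z^*-y^*<r+\tau$. Suppose not. Let an entrant follow $B_h\setminus B'$ at rate $\tau^\theta$, and let the agents in $A'$ move their links from $h$ to the entrant, keeping the same rates.

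Each pair in $A'\times B'$ loses one copy, which gains at least $c-p\ge\sigma\tau/K$ by (8). Every other affected delay grows by at most $\tau^{\theta-1}$. After paying the entrant, the total gain is at least
$$\sigma\tau^3/K-(\alpha+\kappa)b_h\tau^\theta>0.$$
This contradicts stability and proves the claim.

At most $2\tau\rho$ pairs of $T_\rho$ have $y\in A'$ or $z\in B'$. Any other pair in the intersection satisfies
$$y^*<y<z-r+\rho<z^*-r+\rho<y^*+\tau+\rho.$$
There are at most $(\tau+\rho)\rho$ such pairs. ∎

### D.4 Proof of Proposition 4

**Upper Bounds:** Let $s\ge K_0/2$. A core agent with $s\le s_h<2s$ has $m_h\le2s$ and $a_hb_h\ge s^2$. By (11) there are $O(K/s)$ such agents. Summing over $s,2s,4s,\dots$ gives
$$\#\{h:s_h\ge s\}\lesssim K/s,\qquad s\ge K_0/2.\tag{12}$$
Taking $s$ to be a large constant times $K/j$ shows that $s_{(j)}\lesssim K/j$ for $j\le J$.

By Proposition 2, the attention received by $h$ is $\asymp a_hb_h^\theta$. If $s^{1+\theta}\le a_hb_h^\theta<(2s)^{1+\theta}$, then $m_h\le2s$ and $a_hb_hm_h^{\theta-1}\ge s^{1+\theta}$. By (11) there are again $O(K/s)$ such agents. The upper bound in b) follows in the same way.

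**Lower Bounds:** Let $L\ge K_0$, and let $\nu(L)$ be the number of core agents with $m_h>L$. If $L'<m_h\le2L'$, then $b_h^\omega\le a_hb_h(L')^{\omega-2}$. Applying (11) for $L'=L,2L,4L,\dots$ and using $K^\omega=K_0^{1-\omega}$, we obtain
$$\sum_{h:\,m_h>L}(Kb_h)^\omega\lesssim K^{1+\omega}L^{\omega-1}=K(K_0/L)^{1-\omega}.$$

By Lemma 4, all but $O(KL)$ wanted pairs are served by a core agent with $m_h>L$. Lemma 5 therefore gives a constant $C_1$ such that
$$(1-R)K\rho\le C_1\Big[KL+\nu(L)\rho^2+K\rho\,(K_0/L)^{1-\omega}\Big].$$
Take $\rho=\lceil4C_1L/(1-R)\rceil$. Let $C_2$ be a sufficiently large constant, and suppose that $C_2K_0\le L\le K/C_2$. Then $\rho\le r$, and the first and third terms each contribute at most a quarter of the left-hand side. Hence
$$\nu(L)\gtrsim K/L,\qquad C_2K_0\le L\le K/C_2.\tag{13}$$

Now let $L=c_1K/j$ for a sufficiently small constant $c_1>0$. By (13), $\nu(L)\ge j$ whenever $1\le j\le2\lambda J$, where $\lambda=c_1/(2C_2)\le1/2$. Since $s_h\ge m_h$ and $a_hb_h^\theta\ge m_h^{1+\theta}$, this proves a) and b) for all $j\le2\lambda J$.

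**Traffic:** Let $j\le\lambda J$. A core agent outside the largest $j$ has $m_h\le s_h\lesssim K/j$. By (11), these agents deliver $O(K^2/j)$ copies in total. By Lemma 4, direct copies and wanted pairs without a copy number $O(KK_0)=O(K^2/j)$.

Conversely, the agents of ranks $j+1,\dots,2j$ deliver at least $j\,s_{(2j)}^2\gtrsim K^2/j$ copies. The number of wanted pairs is $\asymp K^2$. So is the total number of copies, by Lemma 4 with $L=K$ and by $s_{(1)}\gtrsim K$. This proves c). ∎

## E PROOF OF PROPOSITION 5

We keep the notation of Appendix D and assume that the allocation is efficient. It remains to limit the number of core agents that are very unbalanced or very small. We first bound the loss of every periphery agent, and then treat these two kinds of core agents in turn.

### E.1 Loss of Individual Agents

**Lemma 6.** *We have $\Phi(y)\lesssim K^\theta$ for all $y\in V$.*

*Proof.* By Lemma 3 and reflection, it suffices to treat $y=1$. We discard the rates of agent 1 and shift part of the allocation along the edge of the band.

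Let $z_0=\lceil K/2\rceil$, so that $K-k\le z_0\le k$ for large $K$. For $x\in\{2,\dots,K-k\}$ define
$$\varphi(y)=y+\mathbf 1\{y<x\},\qquad\psi(z)=z+\mathbf 1\{z_0\le z<x+k\}.$$
Consider the allocation with rates
$$\mu'(h|y)=\mu(h|\varphi(y)),\qquad\mu'_h(z)=\mu_h(\psi(z)),\qquad\mu'(z|y)=\mu(\psi(z)|\varphi(y)).$$
A pair $(y',z')$ now has the copies and delays that its *image* $(y,z)=(\varphi(y'),\psi(z'))$ had before.

First evaluate each new pair with the value of $p$ at its image. Under $\varphi$, agent 1 has no preimage, agent $x$ has two, and all others have one. Under $\psi$, agent $x+k$ has two preimages and all others have at most one. The total loss evaluated in this way is at most
$$\Gamma-\Phi(1)+\Phi(x)+2\Phi^*(x+k),\qquad\text{where}\quad\Phi^*(z)=\sum_y\ell(y,z)+\kappa\sum_h\mu_h(z).$$
Let $\Delta_x$ be the sum of the absolute errors caused by using these values of $p$. Efficiency gives
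$$\Phi(1)\le\Phi(x)+2\Phi^*(x+k)+\Delta_x.\tag{14}$$

An error occurs only when exactly one coordinate of the pair is shifted. In that case the distance changes by one, and $p$ changes by $O(1/K)$. Fix an image $(y,z)$, which has at most four preimages, and write $t=t(y,z)$.

*Size of an error.* If $t<1$, the error is $O(1/K)$. If $t\ge1$, then $p$ does not cross $c$. For a wanted pair the error is $O((1-w)/K)$, while $\ell\ge(p-c)(1-w)$. For an unwanted pair the error is $O(w/K)$, while $\ell\ge(c-p)w$. By (8), the error is $O(\ell(y,z)/t)$ in both cases.

*Number of values of $x$ with an error.* If only the first coordinate is shifted, then $y\le x$, and either $z<z_0$ or $z\ge x+k$. If only the second is shifted, then $y\ge x$ and $z_0<z\le x+k$. So one of the following holds.

- The agents $y$ and $z$ lie weakly on the same side of $z_0$. Then $|y-z|\le K/2$, and so $t\gtrsim K$.
- We have $z\ge y$, and $x$ lies between $y$ and $z-k$. This allows at most $t+2$ values of $x$.

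In either case, an error occurs for $O(t+1)$ values of $x$.

There are $O(K)$ pairs with $t<1$, so we obtain $\sum_x\Delta_x\lesssim\Gamma+1$. We also have $\sum_x\Phi(x)\le\Gamma$ and $\sum_x\Phi^*(x+k)\le\Gamma$. Summing (14) over its $\asymp K$ values of $x$ gives $K\Phi(1)\lesssim\Gamma+1$. Finally, $\Gamma\lesssim K^{1+\theta}$ by efficiency and the construction after (9). ∎

### E.2 Unbalanced Core Agents

Let $\nu(L,s)$ be the number of core agents with $L/2<a_h\le L$ and $b_h\ge s$.

**Lemma 7.** *For $L\ge K_0$ and $s>0$ we have $\nu(L,s)\lesssim(K/s)(L/s)^\beta$.*

*Proof.* Write $\nu=\nu(L,s)$ and assume $\nu\ge1$. Let $X$ be the set of all followers of these core agents. Then $|X|\le\nu L$ and
$$\sum_{x\in X}E_L(x)\ge\nu\cdot\frac L2\cdot s\,L^{\theta-1}.$$

Let $D=\lceil2L/\varepsilon\rceil$. List $X\cap V_-$ in increasing order, and split the list into $D$ subsequences according to position modulo $D$. A nonempty subsequence $x_1<\dots<x_q$ has $q\le\nu$, and its gaps are at least $D$. Apply Lemma 3 to consecutive terms and (10) to the last term. With Lemma 6 and Hölder's inequality, this gives
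$$\gamma\sum_{i=1}^qE_L(x_i)\le\Phi(x_1)+O\Big(\sum_{i<q}(x_{i+1}-x_i)^\theta\Big)\lesssim\nu^{1-\theta}K^\theta.$$

Summing over the subsequences and over both halves of $V$ yields $\nu sL^\theta\lesssim L\,\nu^{1-\theta}K^\theta$. Since $1/\theta=1+\beta$, this is the claimed bound. ∎

### E.3 Small Core Agents

Below the scale $K_0$ we let the neighbors on both sides imitate an agent. The first-order effect of their different interests then cancels.

**Lemma 8.** *For $1\le L\le K_0$ we have $\sum_{h:\,a_h\le L}b_ha_h^\theta\lesssim L^2$. In particular, $\nu(L,s)\lesssim L^{2-\theta}/s$.*

*Proof.* Let $\Psi(y)=\sum_zp(z|y)-U(y)$. Agents can adopt each other's rates, so $|\Psi(y)-\Psi(x)|\lesssim|y-x|$. Put
$$e(x)=\sum_{h:\,x\in A_h,\;a_h\le L}b_ha_h^{\theta-1}.$$
The sum in the lemma equals $\sum_xe(x)$.

Fix $x$. For each $h$ that appears in $e(x)$, introduce an entrant that follows $B_h$ at the rates $2\mu_h(z)$. By Proposition 2, these entrants cost $O(L\,e(x))$ in total. Modify the rates of $x$ by moving each link from such an $h$ to the corresponding entrant. Let $\Psi_x(y)$ be the value of $\Psi(y)$ when $y$ uses these modified rates.

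By Proposition 2, each copy that came from $h$ now arrives earlier by an amount $\gtrsim a_h^{\theta-1}$. The sets $F_h(x)$ are disjoint, so (3) gives a constant $g>0$ with
$$\Psi_x(x)\le\Psi(x)-2g\,e(x).$$
Moreover, $\Psi_x(y)$ is a constant plus $\sum_zp(z|y)(1-w_z)$, where the numbers $w_z\in[0,1]$ do not depend on $y$. Since $f$ is concave and non-increasing, $\Psi_x$ is concave. It is also $O(1)$-Lipschitz.

Let $D=\lceil C_3L\rceil$. Choose the constant $C_3$ so that the cost of the entrants, divided by $2D+1$, is at most $g\,e(x)$. For large $K$ we have $2D+1\le K$. By (7), every interval $S\subseteq V$ with $2D+1$ elements satisfies
$$\operatorname{avg}_S\Psi\le\operatorname{avg}_S\Psi_x+g\,e(x).$$

If $x\le D$ or $x>K-D$, take any such interval that contains $x$. The Lipschitz bounds give $e(x)\lesssim D$. These agents contribute $O(D^2)$ in total.

For every other $x$, take $S=[x-D,x+D]$. Concavity gives $\operatorname{avg}_S\Psi_x\le\Psi_x(x)$, and hence
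$$g\,e(x)\le\frac1{2D+1}\sum_{i=1}^D\big[2\Psi(x)-\Psi(x-i)-\Psi(x+i)\big].$$
For fixed $i$, the sum of the bracket over $D<x\le K-D$ telescopes. At most $2i$ terms $\pm[\Psi(u)-\Psi(u-i)]$ remain, and each is $O(i)$. So these agents also contribute $O(D^2)=O(L^2)$. ∎

### E.4 Proof of Proposition 5

Divide the active core agents into the classes $L/2<a_h\le L$, for $L=1,2,4,\dots$.

**Part a):** Consider the agents with $a_h\le b_h$. By Lemma 8, a class with $L<K_0$ contains at most $\nu(L,L/2)\lesssim L^{1-\theta}$ of them. These classes contribute $O(K_0^{1-\theta})=O(J)$ in total. In the remaining classes such agents have $s_h\ge K_0/2$, so by (12) there are $O(J)$ of them.

Transposition gives the same bound for the agents with $b_h\le a_h$. The lower bound follows from Proposition 4.

**Part b):** Let $s\ge K_0$. We count the agents with $b_h\ge s$.

- By Lemma 8, the classes with $L<K_0$ contribute $O(K_0^{2-\theta}/s)=O(K/s)$.
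- By Lemma 7, the classes with $K_0\le L\le2s$ contribute $O\big((K/s)\sum_{L\le2s}(L/s)^\beta\big)=O(K/s)$.
- In the classes with $L>2s$ these agents have $s_h\ge s$, so by (12) there are $O(K/s)$ of them.

Hence $\#\{h:b_h\ge s\}\lesssim K/s$. By part a), every rank $j$ of an active core agent is $O(J)$. We may therefore take $s$ to be a large constant times $K/j$, which gives $b_{(j)}\lesssim K/j$. By transposition, $a_{(j)}\lesssim K/j$. The lower bounds follow from Proposition 4 a).

**Part c):** The average in question is $K^{-1}\sum_ha_h$. By parts a) and b), it is $\asymp\log J\asymp\log K$. ∎
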